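# The accelerated primal dual fixed point algorithm on unbounded domains: lower bounds and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhu's accelerated primal–dual fixed point method (APDFP) for $\min_x f(x)+g(Bx)$, where $f$ is convex and $L_f$-smooth, in the open case where the convex function $g$ need not be Lipschitz. The error is the partial primal–dual gap after $k$ steps, in the worst case over problems with given $L_f$, $\|B\|$ and initial distances $D_x,D_y$ to a saddle point. We show that the accelerated rate does not extend to this case. With the recommended $\lambda=\|B\|^{-2}$ and the usual start $\theta_1=1$, the error is at least $L_fD_x^2/(8k)$ for every choice of the other parameters. For Zhu's step sizes, every $\lambda\le\|B\|^{-2}$ and $k\ge4/(\sqrt\lambda\|B\|)$, we determine the error up to absolute constants. If $\kappa=L_fD_x/(\|B\|D_y)\ge1$ and $k\ge4\sqrt{\kappa\log(e\kappa)}$, the best error attainable under Zhu's parameter conditions is of exact order $\sqrt{\kappa\log(e\kappa)}\,\|B\|D_xD_y/k$. Letting $\lambda$ increase during an initial phase restores the optimal rate.

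**Key words.** Nesterov acceleration, primal dual fixed point method, unbounded domain, lower bound

## 1. Introduction.

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\ f(x)+g(Bx).\tag{1.1}$$
Here $f$ is convex with an $L_f$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $B$ is a matrix of norm $L_B>0$. We assume that the Lagrangian
$$\mathcal L(x,y)=f(x)+\langle Bx,y\rangle-g^*(y)$$
has a saddle point $z^*=(x^*,y^*)$, and that the initial point satisfies
$$\|x_1-x^*\|\le D_x,\qquad\|y_1-y^*\|\le D_y.\tag{1.2}$$
The purpose of acceleration is to remove $L_f$ from the $1/k$ term of the error. The target is the rate
$$\mathcal O\Big(\frac{L_fD_x^2}{k^2}+\frac{L_BD_xD_y}{k}\Big),\tag{1.3}$$
whose order is optimal for first-order methods by Ouyang and Xu [10].

### 1.1. $g$ is Lipschitz.

The primal dual fixed point method (PDFP) [2], also known as the Loris–Verhoeven or PAPC method [5, 7], has an ergodic $\mathcal O(1/k)$ rate whose constant grows with $L_f$ [12]. Zhu [11] combined it with Nesterov's scheme to obtain APDFP. For Lipschitz $g$, Corollary 3.3 of [11] gives a bound in which $L_f$ multiplies only $1/k^2$. The proof uses the boundedness of $\operatorname{dom}g^*$ to control the dual iterates.

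### 1.2. $g$ is not Lipschitz.

This case includes linear constraints. Chen, Lan and Ouyang [3] proved that their accelerated primal dual method (APD) keeps its rate on unbounded domains, using the perturbation criterion of Monteiro and Svaiter [8].

The corresponding question for APDFP is left open in [11, Remark 3.5]. The difficulty identified there is that the product of the primal and dual step sizes is a fixed number $\lambda$.

Condat, Sadiev and Richtárik [4] studied the same iteration concurrently. They prove $\mathcal O(1/k^2)$ rates when $g$ is smooth, when $B^T$ is bounded below, or for linear equality constraints. Their constants depend on a strong convexity modulus of the dual problem, so they do not give (1.3). We know of no earlier lower bound that separates APDFP from (1.3) for the step sizes covered by [11, Theorem 3.2].

### 1.3. Contributions.

We show that the fixed product of the step sizes is a real obstruction, and we compute its cost. Put
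$$\kappa=\frac{L_fD_x}{L_BD_y}.$$
For $\kappa\ge1$ and $k\ge4\kappa$, the table lists the worst-case partial gap in units of $L_BD_xD_y/k$.

| Method | Gap | Source |
|---|---|---|
| Ergodic PDFP | $\mathcal O(\kappa)$ | known; see (3.6) |
| APDFP, $\lambda=L_B^{-2}$, any steps with $\theta_1=1$ | $\Omega(\kappa)$ | Theorem 3.2 |
| APDFP, $\lambda=L_B^{-2}$, Zhu's steps (2.2) | $\Theta(\kappa\min\{k,L_f/c\})$ | Corollary 3.5 |
| APDFP, best parameters satisfying (2.1) | $\Theta(\sqrt{\kappa\log(e\kappa)})$ | Corollary 3.6 |
| APDFP with increasing $\lambda_k$ | $\mathcal O(1)$ | Proposition 3.7 |

The mechanism is as follows. The early primal steps are short, so the early dual steps are long. They can carry the dual iterate far from $y^*$, even when $y_1=y^*$. A projection then transfers this error to a direction on which $B^T$ is small, where it persists. Theorem 3.3 bounds the size of this excursion, and it also gives the perturbation estimate sought in [11].

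### 1.4. Organization of the paper.

Section 2 recalls the algorithm. Section 3 states the results, and Section 4 describes the two examples behind the lower bounds. Section 5 concludes. The proofs are in the Appendix, Section 6.

## 2. Algorithm.

Given $\lambda>0$, $\gamma_k>0$ and $\theta_k\in(0,1]$, denote the primal and dual step sizes by
$$\tau_k=\gamma_k/\theta_k,\qquad\sigma_k=\lambda/\tau_k.$$

**Algorithm 2.1 (APDFP [11]).** Set $x_1^{\rm ag}=x_1$ and $y_1^{\rm ag}=y_1$. For $k=1,2,\dots$ compute
$$\begin{aligned}
x_k^{\rm md}&=(1-\theta_k)x_k^{\rm ag}+\theta_kx_k,\\
\bar x_k&=x_k-\tau_k\big(\nabla f(x_k^{\rm md})+B^Ty_k\big),\\
y_{k+1}&=\operatorname{Prox}_{\sigma_kg^*}(y_k+\sigma_kB\bar x_k),\\
x_{k+1}&=x_k-\tau_k\big(\nabla f(x_k^{\rm md})+B^Ty_{k+1}\big),\\
z_{k+1}^{\rm ag}&=(1-\theta_k)z_k^{\rm ag}+\theta_kz_{k+1},
\end{aligned}$$
where $z_k=(x_k,y_k)$ and $z_k^{\rm ag}=(x_k^{\rm ag},y_k^{\rm ag})$.

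We call the parameters *admissible* if, for all $k$,
$$\lambda\le\frac1{L_B^2},\quad\theta_1=1,\quad\gamma_k\le\frac1{L_f},\quad\tau_k\le\tau_{k+1},\quad(1-\theta_{k+1})\frac{\tau_{k+1}}{\theta_{k+1}}\le\frac{\tau_k}{\theta_k}.\tag{2.1}$$

**Remark 2.1. (Connection with Zhu's conditions).** Each condition in (2.1) is a hypothesis of [11, Theorem 3.2], so every choice allowed there is admissible. We do not require $\tau_k$ to be bounded. The main example is the schedule of [11, Corollary 3.3], for which we also allow the endpoint $c=L_f$:
$$\theta_k=\frac2{k+1},\qquad\gamma_k=\frac1{L_f+ck},\qquad0<c\le L_f.\tag{2.2}$$
Remark 3.4 of [11] recommends $\lambda=L_B^{-2}$.

## 3. Convergence.

Fix $L_f,L_B,D_x,D_y>0$. The notation $\asymp$ means equality up to positive absolute factors.

**Definition 3.1.** An *instance* is a problem (1.1), in any dimension, together with a saddle point and an initial point satisfying (1.2). As in [1, 11], let
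$$Q(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y),$$
and define the partial primal–dual gap
$$\mathcal G(\tilde z)=\sup\{Q(\tilde z,z):\ \|x-x^*\|\le D_x,\ \|y-y^*\|\le D_y\}.$$
For given parameters, $W_k$ is the supremum of $\mathcal G(z_{k+1}^{\rm ag})$ over all instances.

Note that $\mathcal G(\tilde z)\ge Q(\tilde z,z^*)\ge0$. Our first result does not assume admissibility.

**Theorem 3.2.** *Let $\theta_1=1$, and let $\lambda,\gamma_1>0$ and $k\ge1$. There is an instance in dimension $k+1$, with $y_1=y^*$, on which*
$$\mathcal G(z_{k+1}^{\rm ag})\ge\lambda L_B^2\cdot\frac{L_fD_x^2}{8k}\tag{3.1}$$
*for all choices of $\gamma_i>0$ and $\theta_i\in(0,1]$, $i\ge2$. In particular, these may be chosen adaptively.*

The bound (3.1) weakens as $\lambda$ decreases. To describe the effect of a small $\lambda$, put
$$\delta=\sqrt\lambda L_B,\qquad n=\lfloor1/\delta\rfloor,\qquad R_j=D_y+L_BD_x\sum_{i=1}^j\sigma_i.$$
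For admissible parameters, $n\ge1$ and $\frac12\le\delta n\le1$. The next two theorems identify $R_n$ as the effective dual radius of the method.

**Theorem 3.3.** *For admissible parameters and $k\ge n$,*
$$W_k\le60\,\gamma_kR_n^2/\lambda.\tag{3.2}$$
*Moreover, on every instance there is a vector $\xi=(\xi_x,\xi_y)$ with*
$$\|\xi_x\|\le12\,\theta_kR_n/\sqrt\lambda,\qquad\|\xi_y\|\le12\,\gamma_kR_n/\lambda,$$
*such that*
$$Q(z_{k+1}^{\rm ag},z)\le144\,\gamma_kR_n^2/\lambda+\langle\xi,z-z_{k+1}^{\rm ag}\rangle\qquad\text{for all }z.\tag{3.3}$$

For $s>0$, define the Huber function
$$h_s(t)=\max_{|r|\le s}\Big(rt-\frac{r^2}{2L_f}\Big).$$
It is even, convex, $L_f$-smooth and nondecreasing in $s$. It satisfies $|h_s'|\le s$ and $h_s(t)\ge s|t|-s^2/(2L_f)$.

**Theorem 3.4.** *Let the parameters be admissible, and let $j,k$ be integers with $1\le j\le n$ and $k\ge4j$. Put*
$$s=\frac{jL_BR_j}{500k},\qquad S_k=\sum_{i=1}^k\frac{k+1-i}{k}\,\tau_i.$$
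*There is an instance with two variables and two linear inequality constraints on which*
$$\mathcal G(z_{k+1}^{\rm ag})\ge f(x_{k+1}^{\rm ag})-f(x^*)\ge h_s\big(D_x/2+sS_k\big).\tag{3.4}$$

For the schedule (2.2), the two bounds match.

**Corollary 3.5.** *For the schedule (2.2), $0<\delta\le1$ and $k\ge4/\delta$,*
$$W_k\asymp\frac1{L_f+ck}\Big(\frac{L_BD_y}{\delta}+\delta\log\frac2\delta\cdot L_fD_x+cD_x\Big)^2.$$
*In particular, for $\lambda=L_B^{-2}$ and $k\ge4$,*
$$W_k\asymp\frac{L_f^2D_x^2+L_B^2D_y^2}{L_f+ck}.\tag{3.5}$$

They also match after optimization over all admissible parameters.

**Corollary 3.6.** *Let $\kappa\ge1$, $\Lambda=\sqrt{\kappa\log(e\kappa)}$ and $k\ge4\Lambda$. Then*
$$\inf W_k\asymp\Lambda\,\frac{L_BD_xD_y}{k},$$
*where the infimum is over admissible parameters, which may depend on $k,L_f,L_B,D_x,D_y$. This order is attained by (2.2) with $\lambda=(\Lambda L_B)^{-2}$ and $c=\Lambda L_BD_y/D_x$.*

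The loss disappears once $\lambda$ may vary. The next schedule keeps $\sigma_k/\tau_k$ constant, an idea taken from the unbounded analysis of APD [3].

**Proposition 3.7.** *Let $\bar\tau=D_x/(L_BD_y)$. Run Algorithm 2.1 with*
$$\tau_k=\min\Big\{\frac k{2L_f},\bar\tau\Big\},\qquad\theta_k=\frac{\tau_k}{\tau_1+\dots+\tau_k},\qquad\lambda_k=\frac{\tau_k^2}{\bar\tau^2L_B^2},\qquad\sigma_k=\frac{\lambda_k}{\tau_k}.$$
*Then $\lambda_k=L_B^{-2}$ for $k\ge2\kappa$, and for all $k\ge1$,*
$$W_k\le\frac{16L_fD_x^2}{k^2}+\frac{8L_BD_xD_y}{k}.$$

**Remark 3.8. (Comparison with PDFP).** PDFP is the case $\theta_k=1$. Take $\gamma_k=1/L_f$ and $\lambda=L_B^{-2}$. Summing Lemma 6.1 below and using the convexity of $Q(\cdot,z)$ gives the standard estimate
$$\mathcal G\Big(\frac1k\sum_{i=1}^kz_{i+1}\Big)\le2\,\frac{L_f^2D_x^2+L_B^2D_y^2}{L_fk}.\tag{3.6}$$
The error (3.5) exceeds this bound by a factor of order $\min\{k,L_f/c\}$. So for the recommended $\lambda$ and small $c/L_f$, APDFP is eventually slower in the worst case than the method it accelerates.

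**Remark 3.9. (Lipschitz $g$).** In both of our examples, $g$ is the indicator of a cone $C$. Replacing it by $G\operatorname{dist}(\cdot,C)$ intersects $\operatorname{dom}g^*$ with the ball of radius $G$. For given parameters and large $G$, this changes neither the first $k$ steps nor our lower bounds.

Hence the constants $\Omega_1,\Omega_2$ of [11, Corollary 3.3] cannot be bounded in terms of the sets that define the partial gap alone. This is consistent with the proof in [11], where they also depend on $\operatorname{dom}g^*$.

## 4. Examples.

In both examples $z^*=0$ is a saddle point. The smallest singular value of $B$ decreases with $k$, so there is no conflict with [4].

### 4.1. A chain.

This example proves Theorem 3.2. It attaches one extra coordinate to a difference chain of the kind used in classical lower bounds [9, 10].

Write $x=(p,q)$ and $y=(u,v)$ in $\mathbb R\times\mathbb R^k$. Let $a=(1,\dots,1)/\sqrt k$. Let $\Delta$ be the $k\times k$ matrix with $1$ on the diagonal and $-1$ on the superdiagonal, so that $\|\Delta\|\le2$. Choose $\ell\in\{0,L_f\}$ with $|1/\gamma_1-\ell|\ge L_f/2$, and set
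$$f(p,q)=\frac\ell2p^2,\qquad B=\operatorname{diag}\Big(L_B,\frac{L_B}2\Delta\Big).$$
Let $g^*$ be the indicator of the half-space $\{u\le\langle a,v\rangle\}$. Start from
$$x_1=\big(\operatorname{sign}(1/\gamma_1-\ell)D_x,\ 0\big),\qquad y_1=0.$$

If $\ell=0$, one may append an idle coordinate with curvature $L_f$, so that $L_f$ is the exact Lipschitz constant.

### 4.2. A thin wedge.

This example proves Theorem 3.4. With $j,k,s$ as in that theorem, put $b=jL_B/(10k)$, so that $s=bR_j/50$. The problem is
$$\min_{(p,q)\in\mathbb R^2}h_s(q)\qquad\text{subject to}\qquad\pm L_Bp+bq\le0.$$
Here $B=\operatorname{diag}(L_B,b)$, and $g^*$ is the indicator of the cone $K=\{(u,v):|u|\le v\}$. Start from
$$x_1=(D_x/2,\,-D_x/2),\qquad y_1=(0,D_y).$$

The initial violation in $p$ raises $u$, and the projection onto $K$ raises $v$ with it. The spurious multiplier $v$ then pushes $q$ away from its optimal value for the rest of the run.

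## 5. Conclusions.

Without a Lipschitz bound on $g$, APDFP with the schedule (2.2) still has an $\mathcal O(1/k)$ gap, but $L_f$ remains in the leading constant. At $\lambda=L_B^{-2}$, no schedule with $\theta_1=1$ removes it. Under (2.1), tuning $\lambda$ reduces the factor $\kappa$ to $\sqrt{\kappa\log(e\kappa)}$ and no further. An increasing $\lambda_k$ gives the optimal rate (1.3).

Our examples depend on $k$, so they concern uniform guarantees rather than the asymptotics of one fixed problem. We have not determined the best rate for a small fixed $\lambda$ combined with steps that violate (2.1). Among our lower bounds, only (3.1) applies there.

## 6. Appendix

Let $M=\lambda^{-1}I-BB^T$ and $\|y\|_M^2=\langle My,y\rangle$. For $\lambda\le L_B^{-2}$ we have $0\preceq M\preceq\lambda^{-1}I$. Since $\bar x_k=x_{k+1}+\tau_kB^T(y_{k+1}-y_k)$, the dual update is equivalent to
$$Bx_{k+1}-\tau_kM(y_{k+1}-y_k)\in\partial g^*(y_{k+1}).\tag{6.1}$$

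The first lemma is essentially [11, Lemma 6.3]. We include a proof to show that $g$ need not be Lipschitz.

**Lemma 6.1.** *If $\lambda\le L_B^{-2}$ and $\gamma_k\le1/L_f$, then for all $x$ and all $y\in\operatorname{dom}g^*$,*
$$\begin{aligned}
Q(z_{k+1}^{\rm ag},z)\le{}&(1-\theta_k)Q(z_k^{\rm ag},z)+\frac{\theta_k}{2\tau_k}\big(\|x_k-x\|^2-\|x_{k+1}-x\|^2\big)\\
&+\frac{\theta_k\tau_k}2\big(\|y_k-y\|_M^2-\|y_{k+1}-y\|_M^2\big).
\end{aligned}\tag{6.2}$$
*The first term on the right is omitted when $\theta_k=1$.*

*Proof.* We have $x_{k+1}^{\rm ag}-x_k^{\rm md}=\theta_k(x_{k+1}-x_k)$ and $L_f\theta_k^2\le\theta_k/\tau_k$. The descent lemma and convexity give
$$f(x_{k+1}^{\rm ag})\le(1-\theta_k)f(x_k^{\rm ag})+\theta_kf(x)+\theta_k\langle\nabla f(x_k^{\rm md}),x_{k+1}-x\rangle+\frac{\theta_k}{2\tau_k}\|x_{k+1}-x_k\|^2.$$
Convexity and (6.1) give
$$g^*(y_{k+1}^{\rm ag})\le(1-\theta_k)g^*(y_k^{\rm ag})+\theta_kg^*(y)+\theta_k\langle Bx_{k+1}-\tau_kM(y_{k+1}-y_k),\,y_{k+1}-y\rangle.$$

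Add these inequalities, and substitute $\nabla f(x_k^{\rm md})=(x_k-x_{k+1})/\tau_k-B^Ty_{k+1}$. The bilinear part of $Q(z_{k+1}^{\rm ag},z)-(1-\theta_k)Q(z_k^{\rm ag},z)$ is $\theta_k(\langle Bx_{k+1},y\rangle-\langle Bx,y_{k+1}\rangle)$, and it cancels the primal–dual cross terms.

Finally, apply $2\langle r-r',r'-r''\rangle=\|r-r''\|^2-\|r'-r''\|^2-\|r-r'\|^2$ in each variable, and discard the nonpositive multiple of $\|y_{k+1}-y_k\|_M^2$. ∎

For fixed $k$, put $\omega_i=\theta_i\prod_{l=i+1}^k(1-\theta_l)$. When $\theta_1=1$, these weights sum to one and $z_{k+1}^{\rm ag}=\sum_{i=1}^k\omega_iz_{i+1}$.

**Lemma 6.2.** *For admissible parameters:*

1. *$\theta_i\ge1/i$ and $\sigma_i\ge\lambda L_f/i$;*
2. *$\omega_i/\tau_i$ and $\omega_i\tau_i$ are nondecreasing in $i$;*
3. *$\sum_{l=i}^k\omega_l\ge(k+1-i)/k$.*

*Proof.* Let $A_i=\tau_i/\theta_i$. By (2.1), $A_1=\tau_1$ and $A_i\le A_{i-1}+\tau_i$. Thus $A_i\le i\tau_i$, which means $\theta_i\ge1/i$. Hence $\sigma_i=\lambda\theta_i/\gamma_i\ge\lambda L_f/i$.

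The last condition in (2.1) says that $(1-\theta_{i+1})\theta_i/\tau_i\le\theta_{i+1}/\tau_{i+1}$. So $\omega_i/\tau_i$ is nondecreasing, and so is its product with $\tau_i^2$.

Finally,
$$\sum_{l=i}^k\omega_l=1-\prod_{l=i}^k(1-\theta_l)\ge1-\prod_{l=i}^k\Big(1-\frac1l\Big)=1-\frac{i-1}k.\qquad∎$$

The next lemma replaces the boundedness of $\operatorname{dom}g^*$.

**Lemma 6.3.** *Let the parameters be admissible, let $k\ge n$, and put $E=R_n/\sqrt\lambda$. Then $D_x\le2\tau_nE$, and for $1\le i\le k+1$,*
$$\|x_i-x^*\|\le6\tau_kE,\qquad\|y_i-y^*\|_M\le6E.$$

*Proof.* Since $\sigma_i$ is nonincreasing,
$$E\ge\frac{L_BD_x\,n\sigma_n}{\sqrt\lambda}=\delta n\,\frac{D_x}{\tau_n}\ge\frac{D_x}{2\tau_n}.$$
Write $X_i=\|x_i-x^*\|$, $Y_i=\|y_i-y^*\|_M$ and $\bar Y_i=\max_{l\le i}Y_l$.

**Step 1: (Energy).** Define $U_i,V_i\ge0$ by $U_1=X_1$ and
$$U_{i+1}^2=X_{i+1}^2+\frac{2\tau_i}{\theta_i}Q(z_{i+1}^{\rm ag},z^*),\qquad V_i^2=\frac{U_i^2}{\tau_i^2}+Y_i^2.$$
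Take $z=z^*$ in (6.2) and multiply by $2\tau_i/\theta_i$. By (2.1) and $Q(\cdot,z^*)\ge0$,
$$U_{i+1}^2+\tau_i^2Y_{i+1}^2\le\tau_i^2V_i^2.\tag{6.3}$$
Since $\tau_{i+1}\ge\tau_i$, the sequence $V_i$ is nonincreasing. Inequality (6.3) also gives
$$\tau_{i+1}^2V_{i+1}^2\le\tau_i^2V_i^2+(\tau_{i+1}^2-\tau_i^2)Y_{i+1}^2.$$
Summation yields $\tau_i^2V_i^2\le D_x^2+\tau_i^2\bar Y_i^2$. Therefore
$$X_{i+1}\le\tau_iV_i\le D_x+\tau_i\bar Y_i.\tag{6.4}$$

**Step 2: (The first $n$ iterates).** We claim that $\bar Y_n\le4E$. For $n=1$, this follows from $Y_1\le D_y/\sqrt\lambda$.

Let $n\ge2$, and put $\mu=\delta/\sqrt{1-\delta^2}$. Since $\delta\le1/n\le1/2$, we have $\mu\le1/(n-1)$ and $\mu\le2\delta/\sqrt3$. Also $\|B^Ty\|\le\mu\|y\|_M$ for all $y$, because $M\succeq(\lambda^{-1}-L_B^2)I$.

Apply the monotonicity of $\partial g^*$ to (6.1) and to $Bx^*\in\partial g^*(y^*)$. This gives
$$\tau_i(Y_{i+1}^2-Y_iY_{i+1})\le\langle x_{i+1}-x^*,B^T(y_{i+1}-y^*)\rangle\le\mu X_{i+1}Y_{i+1}.$$
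Thus $Y_{i+1}\le Y_i+\mu X_{i+1}/\tau_i$. By (6.4),
$$\bar Y_{i+1}\le(1+\mu)\bar Y_i+\mu D_x\sigma_i/\lambda.$$
Since $(1+\mu)^{n-1}\le e$, we obtain
$$\bar Y_n\le\frac e{\sqrt\lambda}\Big(D_y+\frac2{\sqrt3}L_BD_x\sum_{i<n}\sigma_i\Big)\le4E.$$

**Step 3: (All iterates).** By (6.4), $V_n\le D_x/\tau_n+\bar Y_n\le6E$. Hence $Y_i\le V_i\le6E$ for $i\ge n$, and $X_{i+1}\le\tau_iV_i\le6\tau_kE$ for $n\le i\le k$. For $i\le n$, we have $Y_i\le4E$ and $X_i\le D_x+4\tau_nE\le6\tau_kE$. ∎

We now prove the results of Section 3.

**Proof of Theorem 3.2.** Use the example of Section 4.1. Put
$$J=\lambda L_BD_x\,|1/\gamma_1-\ell|\ \ge\ \lambda L_BL_fD_x/2.$$
The proximal map of $g^*$ is the projection
$$(u,v)\mapsto(u-t,\ v+ta),\qquad t=\tfrac12\max\{u-\langle a,v\rangle,0\}.$$

**Step 1: (The first iteration).** Since $\tau_1=\gamma_1$, the point to be projected is $(J,0)$. Hence $v_2=(J/2)a$.

**Step 2: (An invariant).** Let $F_i\subset\mathbb R^k$ consist of the vectors supported on the first $i$ coordinates, with $F_0=\{0\}$. Then
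$$\Delta^Ta\in F_1,\qquad\Delta^TF_i\subset F_{i+1},\qquad\Delta F_i\subset F_i.$$
We claim that, for $2\le i\le k+1$,
$$q_i\in F_{i-1},\qquad v_i\in t_ia+F_{i-2}\quad\text{for some }t_i\ge J/2.$$

The function $f$ does not depend on $q$, so $q_2$ is a multiple of $\Delta^Ta$. Thus the claim holds for $i=2$.

Suppose it holds for some $i\le k$. Then $\bar q_i=q_i-\tau_i(L_B/2)\Delta^Tv_i$ lies in $F_{i-1}$. Before the projection, the new $v$ therefore lies in $t_ia+F_{i-1}$. The projection adds a nonnegative multiple of $a$. Finally, $q_{i+1}=q_i-\tau_i(L_B/2)\Delta^Tv_{i+1}$ lies in $F_i$. This proves the claim.

**Step 3: (The gap).** The last coordinate of each of $v_2,\dots,v_{k+1}$ is at least $J/(2\sqrt k)$. The same holds for their convex combination $v_{k+1}^{\rm ag}$.

Take $x=(0,-D_xa)$ and $y=0$. Since $\Delta a=(0,\dots,0,1/\sqrt k)$ and $g^*(y_{k+1}^{\rm ag})=0$,
$$Q(z_{k+1}^{\rm ag},z)=f(x_{k+1}^{\rm ag})+\frac{L_BD_x}2\langle\Delta a,v_{k+1}^{\rm ag}\rangle\ge\frac{L_BD_xJ}{4k}.$$
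This gives (3.1). ∎

**Proof of Theorem 3.3.** Iterating (6.2) gives $Q(z_{k+1}^{\rm ag},z)\le\Phi(z)$, where
$$\Phi(z)=\sum_{i=1}^k\frac{\omega_i}{2\tau_i}\big(\|x_i-x\|^2-\|x_{i+1}-x\|^2\big)+\sum_{i=1}^k\frac{\omega_i\tau_i}2\big(\|y_i-y\|_M^2-\|y_{i+1}-y\|_M^2\big).$$
This also holds for $y\notin\operatorname{dom}g^*$, where $Q=-\infty$. By Lemma 6.2(2) and summation by parts,
$$\Phi(z)\le\frac{\gamma_k}2\Big(\tau_k^{-2}\max_{i\le k}\|x_i-x\|^2+\max_{i\le k}\|y_i-y\|_M^2\Big).\tag{6.5}$$

For $z$ as in the definition of $\mathcal G$, Lemma 6.3 gives $\|x_i-x\|\le8\tau_kE$ and $\|y_i-y\|_M\le7E$. Since $(64+49)/2\le60$, we obtain (3.2).

The function $\Phi$ is affine. Let $\xi$ be its gradient:
$$\xi_x=\sum_{i=1}^k\frac{\omega_i}{\tau_i}(x_{i+1}-x_i),\qquad\xi_y=M\sum_{i=1}^k\omega_i\tau_i(y_{i+1}-y_i).$$
Summation by parts, Lemma 6.3 and $\|My\|\le\|y\|_M/\sqrt\lambda$ give
$$\|\xi_x\|\le2\,\frac{\theta_k}{\tau_k}\cdot6\tau_kE,\qquad\|\xi_y\|\le\frac{2\gamma_k\cdot6E}{\sqrt\lambda}.$$

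By Lemma 6.3 and convexity, $\|x_i-x_{k+1}^{\rm ag}\|\le12\tau_kE$ and $\|y_i-y_{k+1}^{\rm ag}\|_M\le12E$. So (6.5) gives $\Phi(z_{k+1}^{\rm ag})\le144\gamma_kE^2$, which proves (3.3). ∎

**Proof of Theorem 3.4.** Use the example of Section 4.2. Write $R=R_j$, $d_i=h_s'(q_i^{\rm md})\in[-s,s]$ and $m_i=\max_{l\le i}v_l$. All dual iterates lie in $K$, so $|u_l|\le v_l\le m_i$ for $l\le i$.

**Step 1: (Two recursions).** The primal updates are
$$p_{i+1}=p_i-\tau_iL_Bu_{i+1},\qquad q_{i+1}=q_i-\tau_i(d_i+bv_{i+1}).\tag{6.6}$$
Since $\tau_i$ is nondecreasing, the predictor satisfies
$$\bar p_i\ge\frac{D_x}2-i\tau_iL_Bm_i,\qquad\bar q_i\ge-\frac{D_x}2-i\tau_i(s+bm_i).$$

The cone $K$ is self-dual, so projecting a point onto $K$ adds an element of $K$ to it. Thus the projection decreases neither $v$ nor $u+v$. With
$$r_i=\sigma_ibD_x/2+i\lambda b(s+bm_i)\ge0,$$
we obtain
$$v_{i+1}\ge v_i-r_i,\tag{6.7}$$
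$$u_{i+1}+v_{i+1}\ge u_i+v_i+\sigma_iL_BD_x/2-i\delta^2m_i-r_i.\tag{6.8}$$

Since $\sigma_i$ is nonincreasing, $\sum_{l\le k}\sigma_l\le(k/j)\sum_{l\le j}\sigma_l$. Also $\lambda b^2k^2=\delta^2j^2/100\le1/100$ and $s/b=R/50$. Hence, for $i\le k$,
$$\sum_{l\le i}r_l\le\frac R{20}+\frac1{100}\Big(\frac R{50}+m_i\Big)\le0.051R+0.01m_i.\tag{6.9}$$

**Step 2: (The multiplier becomes large).** Sum (6.8) over $i\le j$. We use $u_1+v_1=D_y$, $\delta^2\sum_{i\le j}i\le1$ and (6.9). This gives
$$2m_{j+1}\ge u_{j+1}+v_{j+1}\ge0.5R-0.051R-1.01m_{j+1}.$$
Therefore $m_{j+1}\ge R/7$.

**Step 3: (The multiplier stays large).** Let $j\le i\le k$. Sum (6.7), starting from an index at which $m_{i+1}$ is attained. By (6.9),
$$v_{i+1}\ge0.99m_{i+1}-0.051R\ge0.08R=4s/b.$$
So (6.6) gives $q_{i+1}-q_i\le-3s\tau_i$ for $j\le i\le k$. For $i<j$, we have $v_{i+1}\ge0$ and hence $q_{i+1}-q_i\le s\tau_i$.

**Step 4: (The output).** Put
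$$S'=\sum_{i<j}\tau_i,\qquad S''=\sum_{i=j}^k\frac{k+1-i}k\,\tau_i.$$
Since $k\ge4j$,
$$S''\ge\frac{(k-j)^2}{2k}\,\tau_j\ge j\tau_j\ge S'.$$
It follows that $3S''-S'\ge S'+S''\ge S_k$. By Step 3 and Lemma 6.2(3),
$$q_{k+1}^{\rm ag}=q_1+\sum_{i=1}^k\Big(\sum_{l=i}^k\omega_l\Big)(q_{i+1}-q_i)\le-\frac{D_x}2+sS'-3sS''\le-\frac{D_x}2-sS_k.$$
Finally, $Q(z_{k+1}^{\rm ag},z^*)=f(x_{k+1}^{\rm ag})=h_s(q_{k+1}^{\rm ag})$ and $f(x^*)=0$. This proves (3.4). ∎

**Proof of Corollary 3.5.** The schedule (2.2) is admissible. Indeed, $\tau_i=(i+1)/(2(L_f+ci))$ is nondecreasing for $c\le L_f$, and $i(i+2)\gamma_{i+1}\le(i+1)^2\gamma_i$.

We have
$$\sum_{i\le n}\sigma_i=2\lambda\sum_{i\le n}\frac{L_f+ci}{i+1}\asymp\lambda\big(L_f\log(n+1)+cn\big).$$
Since $\delta n\asymp1$ and $\log(n+1)\asymp\log(2/\delta)$,
$$\frac{R_n}{\sqrt\lambda}\asymp\frac{L_BD_y}\delta+\delta\log\frac2\delta\cdot L_fD_x+cD_x.$$
It remains to show that $W_k\asymp\gamma_kR_n^2/\lambda$. The upper bound is (3.2).

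For the lower bound, take $j=n$ in Theorem 3.4, so that $s\ge R_n/(1000\sqrt\lambda\,k)$. From $\tau_i\ge1/(2L_f)$ and $k\ge4$ we get $S_k\ge1/L_f$. From $\tau_i\ge i\gamma_k/2$ for $i\le k$ we get $S_k\ge\gamma_kk^2/12$. Hence
$$W_k\ge s^2\Big(S_k-\frac1{2L_f}\Big)\ge\frac{s^2S_k}2\ge\frac{\gamma_kR_n^2}{24\cdot10^6\,\lambda}.\qquad∎$$

**Proof of Corollary 3.6.** Note that $1\le\Lambda\le\kappa$.

**Step 1: (Upper bound).** The stated parameters have $\delta=1/\Lambda$ and $c=L_f\Lambda/\kappa\le L_f$. Since $\log(2\Lambda)\le\log(e\kappa)$, each of the three terms in the bracket of Corollary 3.5 is at most $\Lambda L_BD_y$. Thus
$$W_k=\mathcal O\Big(\frac{\Lambda^2L_B^2D_y^2}{ck}\Big)=\mathcal O\Big(\frac{\Lambda L_BD_xD_y}k\Big).$$

**Step 2: (Lower bound).** Take any admissible parameters, and put $j=\min\{n,\lfloor\Lambda\rfloor\}$. Then $k\ge4j$. We claim that
$$jR_j\ge\Lambda D_y/10.$$
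If $j=\lfloor\Lambda\rfloor$, this follows from $R_j\ge D_y$. Otherwise $j=n$, and Lemma 6.2(1) gives
$$\frac{nR_n}{D_y}\ge n\big(1+\delta^2\kappa\log(n+1)\big)\ge n+\frac{\kappa\log(n+1)}{4n}.$$

- If $n+1\ge(e\kappa)^{1/4}$, the right side is at least $\sqrt{\kappa\log(n+1)}\ge\Lambda/2$.
- If $n+1<(e\kappa)^{1/4}$, it is at least $\dfrac{\kappa\log2}{4(e\kappa)^{1/4}}\ge\dfrac{\log2}{4\sqrt e}\,\Lambda\ge\dfrac\Lambda{10}$. Here we used $\log(e\kappa)\le\sqrt{e\kappa}$.

This proves the claim. So in Theorem 3.4 we have $s\ge s_0:=\Lambda L_BD_y/(5000k)$. Since $s_0\le L_fD_x/2$,
$$W_k\ge h_{s_0}(D_x/2)\ge\frac{s_0D_x}4=\frac{\Lambda L_BD_xD_y}{20000\,k}.\qquad∎$$

**Proof of Proposition 3.7.** Let $A_k=\tau_1+\dots+\tau_k$ and $A_0=0$. Since $\tau_i\ge(i/k)\tau_k$ for $i\le k$, we have $A_k\ge(k+1)\tau_k/2$. Hence $\gamma_k=\tau_k^2/A_k\le1/L_f$. Also $\lambda_k\le L_B^{-2}$, with equality for $k\ge2L_f\bar\tau=2\kappa$.

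Lemma 6.1 concerns a single step, so it applies with $\lambda_k$ in place of $\lambda$. Multiplying (6.2) by $2A_k$ gives
$$2A_kQ(z_{k+1}^{\rm ag},z)+\|x_{k+1}-x\|^2+\|y_{k+1}-y\|_{N_k}^2\le2A_{k-1}Q(z_k^{\rm ag},z)+\|x_k-x\|^2+\|y_k-y\|_{N_k}^2,$$
where $N_k=\bar\tau^2L_B^2I-\tau_k^2BB^T$.

The matrices $N_k$ are positive semidefinite and nonincreasing, so these inequalities telescope. For $z$ as in the definition of $\mathcal G$,
$$Q(z_{k+1}^{\rm ag},z)\le\frac{\|x_1-x\|^2+\bar\tau^2L_B^2\|y_1-y\|^2}{2A_k}\le\frac{8D_x^2}{k\tau_k}.$$
The result follows from $1/\tau_k\le2L_f/k+1/\bar\tau$. ∎
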